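# THE GLOBAL MINIMUM OF THE KERNEL DENSITY CONTRAST IN INDEPENDENT COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A basic nonparametric method for Independent Component Analysis (ICA) minimises a Gaussian kernel estimate of the mutual information. Shen, Kleinsteuber and Hüper left open whether its global minimum gives the best estimate of the sources. We study this question for sources of finite variance, at most one of them Gaussian, and for bandwidths that tend to zero no faster than $n^{-1/4}$, where $n$ is the sample size.

The global minimiser over rotations is shown to be consistent without any density assumption, provided that at most one source is discrete or that no source has a singular continuous part. The proof rests on a dichotomy. An indecomposable orthogonal mixture has finite mutual information if and only if all sources have finite differential entropy, or all are discrete with finite Shannon entropy. For sources of finite Fisher information the minimiser is asymptotically normal, and it attains the Cramér–Rao bound once the orthogonality constraint is removed. Examples show that consistency can fail for every fixed bandwidth, and that the rate $n^{-1/2}$ can fail for singular sources.

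## 1. INTRODUCTION

Independent Component Analysis (ICA) seeks a linear transformation that makes observed signals independent. Since the work of Comon [7], the mutual information of the outputs has been the reference criterion. Boscolo, Pan and Roychowdhury [2] made it computable by Kernel Density Estimation (KDE) of the marginals. A fast variant, with some statistical analysis, is due to Chen [4]. One hopes that such a contrast works whatever the sources are, and loses nothing against a method that knows their densities.

Shen, Kleinsteuber and Hüper [13] designed Jacobi and Newton-like methods for the KDE contrast and analysed their local convergence. They point out that no proof connects its global minimum with the best estimate of the sources, and they take this connection as an assumption.

Results of this kind exist for other estimators. Consistency is known for contrasts built on characteristic functions [5], log-concave likelihoods [12] and Wasserstein distances [9]. Chen and Bickel [6] construct an efficient estimator by solving spline score equations near a preliminary estimate. They identify finite variance and finite Fisher information as the minimal conditions, but their theorem needs more, including control of third derivatives of the scores. Related kernel criteria for regression are studied in [16, 18].

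In this work we treat the KDE contrast as it stands, with no trimming, sample splitting or preliminary estimate. The sources have finite variance, at most one is Gaussian, and the bandwidth satisfies $h\to0$ and $\liminf nh^4>0$. This includes the usual choice $h\propto n^{-1/5}$. There are three main results.

* Theorem 1 determines when an orthogonal mixture has *finite* mutual information. It complements the Darmois–Skitovich theorem, which describes *zero* mutual information.
* Theorem 2 shows that the global minimiser over rotations is consistent if at most one source is discrete, or if no source has a singular continuous part. For two sources, one of these alternatives always holds.
* Theorem 3 shows that, under finite Fisher information, the contrast has the same local quadratic approximation as the true likelihood. Its unconstrained global minimiser is therefore efficient under the minimal conditions of [6].

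Consistency is delicate because the KDE contrast is not itself a mutual information. For singular sources it differs from one by a term that need not vanish as $h\to0$. Efficiency is delicate because two moments and one weak derivative do not support the usual Taylor expansion. We expand square roots of densities instead.

Section 2 defines the contrast and derives its basic properties. Section 3 treats consistency and Section 4 treats efficiency. Section 5 gives two counterexamples.

## 2. THE KDE CONTRAST

### 2.1 Model and Notation

We observe $z_i=As_i$, $i=1,\dots,n$, where $A\in\mathbb R^{m\times m}$ is invertible and $m\ge2$ is fixed. The vectors $s_i=(s_{1i},\dots,s_{mi})^\top$ are independent copies of $S=(S_1,\dots,S_m)^\top$. We use two assumptions.

**(S)** The $S_k$ are independent with mean $0$ and variance $1$, and at most one is Gaussian.

**(H)** The bandwidth $h=h_n$ satisfies $h\to0$ and $\liminf nh^4>0$.

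Let $\phi$ be the standard normal density and $\phi_b=\phi(\cdot/b)/b$. Let $N$ denote an independent standard normal variable or vector. We write $\mathbb E_i$ for the average over $i=1,\dots,n$, and $\mathrm E$ for expectation. The $L^2(\mathbb R)$ norm is $\|\cdot\|$. Positive constants $c,C$ may change from line to line.

Let $w_i=Vz_i$ be the whitened data, whose sample covariance is the identity. Let $OB(m)$ be the set of invertible matrices $X=[x_1,\dots,x_m]$ with unit columns. The contrast is

$$f(X)=-\sum_{k=1}^m\mathbb E_i\log\mathbb E_j\,\phi_h\big(x_k^\top(w_i-w_j)\big)-\log|\det X|. \tag{1}$$

On $SO(m)$ this is the contrast of [13], up to an additive constant and with the sign chosen for minimisation. On $OB(m)$ it is the unconstrained contrast of [2].

For a law $\nu$ of finite variance put

$$R_b(\nu)=-\int\log(\nu*\phi_b)\,d\nu,\qquad H_b(\nu)=H(\nu*\phi_b),$$

where $H$ is differential entropy. We also apply these symbols to random variables. Let $Q=X^\top VA$ have rows $q_k^\top$, and let $\nu_q$ be the empirical law of the $q^\top s_i$. Up to a term independent of $X$,

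$$f(X)=\sum_kR_h(\nu_{q_k})-\log|\det Q|. \tag{2}$$

A sequence of minimisers is *consistent* if the distance from $Q$ to the signed permutation matrices tends to $0$ in probability. We then write $Q=PD(I_m+\Theta)$, with $P$ a permutation, $D$ diagonal, and $\Theta=(\theta_{kl})$ small with zero diagonal. The matrix $\Theta$ is the *demixing error*.

Write the sample covariance of the $s_i$ as $\hat\Sigma=\hat D\hat C\hat D$, with $\hat D$ diagonal and $\hat C$ the sample correlation matrix. Then $\hat D\to I_m$. Moreover $\hat C=I_m+O_P(n^{-1/2})$, because $S_kS_l$ has finite variance for $k\ne l$. Since $X^\top X=Q\hat\Sigma Q^\top$, orthogonal matrices $X$ correspond to

$$Q=O\,\hat C^{-1/2}\hat D^{-1},\qquad O\in O(m). \tag{3}$$

Column signs do not affect $f$, so we need not distinguish $SO(m)$ from $O(m)$.

The mutual information $I(Y)$ of a random vector is the relative entropy of its law with respect to the product of its marginals. Relative entropy is jointly weakly lower semicontinuous. Hence $I$ is weakly lower semicontinuous, and $H$ is upper semicontinuous under weak convergence with convergent second moments.

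The Darmois–Skitovich theorem states that a source which enters two independent linear forms of independent sources is Gaussian. Under (S) it follows that, for orthogonal $O$, $I(OS)=0$ only if $O$ is a signed permutation [7].

### 2.2 Analysis of the Contrast

For $g=\nu*\phi_b$ define

$$\operatorname{osc}_b(\nu)=\sum_{l=1}^3b^l\|g^{(l)}\|_1\le C.$$

Convolution contracts $L^1$. Hence, if $S_l$ has a density and $|q_l|\ge c$,

$$\operatorname{osc}_b(q^\top S)\le\operatorname{osc}_{b/|q_l|}(S_l)\to0\quad\text{as }b\to0. \tag{4}$$

Part (a) of the next lemma is the covering argument familiar from kernel regression [8].

**Lemma 1** *For every law $\nu$ of finite variance and every $b>0$, with $g=\nu*\phi_b$:*

*(a) $\int|\Phi|/g\,d\nu\le C\int\sup_{|y-x|\le b}|\Phi(y)|\,dx\le C(\|\Phi\|_1+b\|\Phi'\|_1)$ for absolutely continuous $\Phi$;*

*(b) $|R_b(\nu)-H_b(\nu)|+|b\,\partial_bR_b(\nu)|\le C\operatorname{osc}_b(\nu)$;*

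*(c) $|R_b(U+W)-R_b(U)|\le Cb^{-1}(\mathrm EW^2)^{1/2}$ for any square integrable $U,W$, possibly dependent.*

*Proof.* (a) On each cell $I$ of a grid of mesh $b$ we have $g\ge\phi(1)\nu(I)/b$. Sum over the cells.

(b) By definition,

$$R_b(\nu)-H_b(\nu)=\int\mathrm E\log\frac{g(y+bN)}{g(y)}\,\nu(dy). \tag{5}$$

Put $\Xi=\log g(y+bz)+\log g(y-bz)-2\log g(y)$ and $\Delta=\sum_\pm|g(y\pm bz)/g(y)-1|$. Since $(\log g)''\ge-b^{-2}$, we have $\Xi\ge-z^2$. In particular, the integrand of (5) is at least $-1/2$.

Also $\Xi\le\Delta$, and $\Xi\ge-2\Delta$ when $\Delta\le1/2$. Thus $|\Xi|\le2(1+z^2)\Delta$, and (a) gives $\int\Delta\,d\nu\le C|z|\operatorname{osc}_b(\nu)$. For the derivative, apply (a) to $b\,\partial_bR_b=-\int b^2g''/g\,d\nu$.

(c) Let $U_t=U+tW$ have smoothed density $g_t$, and let primes denote an independent copy. The derivative of $R_b(U_t)$ is the expectation of $b^{-2}(U_t-U_t')(W-W')$ under the probability weight $\phi_b(U_t-U_t')/g_t(U_t)$. By (a), under this weight $(U_t-U_t')^2$ has mean at most $Cb^2$, and $W^2+W'^2$ has mean at most $C\,\mathrm EW^2$. Apply Cauchy–Schwarz. □

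**Lemma 2** *Assume (S) and (H). Uniformly in $|q|\le2$ and $h/2\le b\le2h$,*

$$R_b(\nu_q)-R_b(q^\top S)=o_P(1),\qquad \operatorname{osc}_b(\nu_q)-\operatorname{osc}_b(q^\top S)=o_P(1).$$

*Proof.* Round both laws to a grid of mesh $h/\log n$. This changes $\operatorname{osc}_b$ by $O(1/\log n)$, and the same holds for $R_b$ by Lemma 1(c).

Half-spaces form a Donsker class, so the masses of all grid points agree up to $O_P(n^{-1/2})$, uniformly in $q$. Use this on $[-n^{1/12},n^{1/12}]$ and Chebyshev's inequality outside. The difference $\sigma$ of the rounded laws then has total variation $O_P(n^{-1/7})$. This proves the second claim.

Let $\nu_t$, $0\le t\le1$, be the segment joining the rounded laws, and $g_t=\nu_t*\phi_b$. Then

$$\partial_tR_b(\nu_t)=-\int\big(\log g_t+\phi_b*(\nu_t/g_t)\big)\,d\sigma .$$

The second summand is bounded by Lemma 1(a). On cells $I$ of length $b$ we have $c\,\nu_t(I)\le bg_t\le C$. Hölder's inequality and the second moment bound give $\sum_I\nu_t(I)^{3/4}\le Ch^{-1/4}$, with probability tending to one. Hence $\int\log^2g_t\,d\nu_t\le Ch^{-1/4}\le Cn^{1/16}$.

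Since $|\sigma|\le\nu_t/\min(t,1-t)$, Cauchy–Schwarz bounds the derivative by $o_P(1)\min(t,1-t)^{-1/2}$. Integrate over $t$. □

## 3. CONSISTENCY OF THE GLOBAL MINIMUM

### 3.1 Mixtures of Finite Mutual Information

By Lemma 1(b), the population contrast is within a bounded distance of a mutual information, up to an additive constant. A limit of minimisers will therefore have finite mutual information. We first determine when this can happen.

Call an orthogonal matrix *indecomposable* if no permutations of its rows and columns make it block diagonal. For $m\ge2$, each row and each column of such a matrix has at least two nonzero entries.

**Theorem 1** *Let $S_1,\dots,S_m$, $m\ge2$, be independent with finite variances, and let $O=(o_{kl})\in O(m)$ be indecomposable. Then $I(OS)<\infty$ if and only if either all $S_l$ have densities of finite differential entropy, or all $S_l$ are discrete with finite Shannon entropy.*

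*Proof.* Put $Y=OS$. In the first case $I(Y)=\sum H(Y_k)-\sum H(S_l)<\infty$. In the second case $I(Y)$ is at most $m$ times the Shannon entropy of $S$. Assume from now on that $I(Y)<\infty$.

Let $t=e^{-\tau}$, and let a dot denote $d/d\tau$. For a variable $U$, let $\psi_U$ be minus the logarithmic derivative of the density of $U+tN$, evaluated at $U+tN$. Define

$$F_U=t^2\,\mathrm E\psi_U^2,\qquad V_U=t^4\operatorname{Var}\psi_U'.$$

The limit of $1-F_U$ is the MMSE dimension of [17]. Up to sign, $t\psi_U$, $1-t^2\psi_U'$ and $t^3\psi_U''$ are the first three cumulants of $N$ given $U+tN$. Their moments are therefore bounded by absolute constants, which also justifies the integrations by parts below. Moreover $F_U\le1$, with equality only for constant $U$.

We use the classical identities of de Bruijn and McKean [14, 10]:

$$\tfrac{d}{d\tau}H_t(U)=-F_U,\qquad \dot F_U=-2F_U+2t^4\mathrm E\psi_U'^2=-2F_U(1-F_U)+2V_U. \tag{6}$$

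Realise the smoothed mixture as $O(S+tN)$. As in Stam's inequality [14], $\psi_{Y_k}$ is the conditional expectation of $\sum_lo_{kl}\psi_{S_l}$ given the $k$-th output. With $\Phi_k=\sum_lo_{kl}\psi_{S_l}-\psi_{Y_k}$ we obtain

$$\Delta:=\tfrac{d}{d\tau}I(Y+tN)=\sum_lF_{S_l}-\sum_kF_{Y_k}=t^2\sum_k\mathrm E\Phi_k^2 . \tag{7}$$

By data processing, $\int_{\mathbb R}\Delta\,d\tau\le I(Y)$.

*Step 1: as $\tau\to\infty$, all $F_{S_l}$ tend to $0$ or all tend to $1$.* Suppose that $o_{k1}o_{k2}\ne0$. Regard $\Phi_k$ as a function of $S+tN$. The operator $\partial=o_{k2}\partial_1-o_{k1}\partial_2$ annihilates $\psi_{Y_k}$, so $\partial\Phi_k=o_{k1}o_{k2}B$ with $B=\psi_{S_1}'-\psi_{S_2}'$. Integration by parts gives

$$|o_{k1}o_{k2}|\,\mathrm EB^2=\big|\mathrm E\,\Phi_k\{B(o_{k2}\psi_{S_1}-o_{k1}\psi_{S_2})-\partial B\}\big|\le Ct^{-3}(\mathrm E\Phi_k^2)^{1/2}.$$

By independence, $t^4\mathrm EB^2=V_{S_1}+V_{S_2}+(F_{S_1}-F_{S_2})^2$. Therefore

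$$\int_{\mathbb R}\big(V_{S_1}+V_{S_2}+(F_{S_1}-F_{S_2})^2\big)^2\,d\tau\le C\,I(Y), \tag{8}$$

where $C$ depends only on $O$.

While $F=F_{S_l}$ lies in $[x,x']\subset(0,1)$, (6) gives $\dot F\le-c+V_{S_l}^2/c$ with $c=c(x,x')$. Each upcrossing of this interval thus contributes at least $c(x'-x)$ to $\int V_{S_l}^2$, and $F$ cannot stay in the interval forever. So $F$ tends to $0$ or $1$. By (8) and indecomposability, all sources have the same limit. The argument also proves the following statement.

(P) *For each $x<1$ there is $\delta>0$, depending only on $x$ and $O$, such that the limit is $0$ whenever $I(Y)\le\delta$ and $F_{S_l}(0)\le x$ for some $l$.*

*Step 2: if the limit is $0$, the differential entropies are finite.* Let $g$ be the density of the $k$-th smoothed output, and suppose that $o_{k1}o_{k2}\ne0$. Then $g''/g$ is the conditional expectation of $\psi_{S_1}\psi_{S_2}/(o_{k1}o_{k2})$ given that output. This gain of smoothness under convolution is used in [1]. Integration by parts shows that $\mathrm E(g''/g)^2=\mathrm E\psi_{Y_k}'^2+\frac13\mathrm E\psi_{Y_k}^4$.

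With $\bar F=\sum_lF_{S_l}$, (6) now yields $\dot F_{Y_k}\le-2F_{Y_k}+C\bar F^2$. Integrate this and use (7):

$$\int_0^T\bar F\le I(Y)+\sum_k\int_0^TF_{Y_k}\le I(Y)+\frac m2+C\int_0^T\bar F^2 .$$

Since $\bar F\to0$, it follows that $\int_0^\infty\bar F<\infty$. By (6), $H_t(S_l)$ is bounded below as $t\to0$. By upper semicontinuity, $S_l$ has a density of finite entropy.

*Step 3: if the limit is $1$, every source has an atom.* Suppose that $S_1$ has none. Conditionally on $S+tN$, the sources are independent and the first still has no atom. By the chain rule for relative entropy, the mutual information of the conditional law of $Y$ has mean at most $I(Y)-I(Y+tN)$. This tends to $0$ with $t$, by lower semicontinuity.

Step 1 applies to almost every conditional law. Fisher information is convex, so the limit for almost every conditional law is again $1$. We thus obtain a sequence of source vectors with atomless first component, limit $1$, and $I(OS)\to0$. These properties are preserved by translations and by a common rescaling.

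For a vector of this sequence, let $\varphi_l$ be the squared modulus of the characteristic function of $S_l$. By Wiener's lemma, $\varphi_1$ has mean value $0$. We may therefore rescale so that $\min_l\varphi_l$ first reaches $1/2$ at the point $1$.

Fix $l$, and let $\alpha,\alpha'\in(0,1)$ be the squares of two nonzero entries in column $l$. Apply Pinsker's inequality to the characteristic function of $Y$ at $xOe_l$. Uniformly in $x$,

$$\varphi_l(x)=\prod_{k,j}\varphi_j(o_{kl}o_{kj}x)+o(1)\le\varphi_l(\alpha x)\varphi_l(\alpha'x)+o(1).$$

So $d=1-\varphi_l$ satisfies $d(x)\ge d(\alpha x)+\frac12d(\alpha'x)-o(1)$ on $[0,1]$, where $0\le d\le1/2$. Integration against $dx/x$ over $[\epsilon,1]$ gives

$$\limsup\int_{\alpha'\epsilon}^{\alpha'}d(x)\,\frac{dx}x\le\log(1/\alpha)\qquad\text{for every }\epsilon\in(0,1).$$

Now $d(x)=\mathrm E[1-\cos x(S_l-S_l')]$, with $S_l'$ an independent copy. Hence the integral is at least $(\log(1/\epsilon)-3)\,\mathrm P(|S_l-S_l'|\ge1/(\alpha'\epsilon))$. It follows that the sources, centred at their medians, form a tight sequence.

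Pass to a weakly convergent subsequence along which $\varphi_l(1)=1/2$ for one fixed $l$. The limit of $S_l$ is not constant. Furthermore, $F_\nu(0)=\int(\nu*\phi')^2/(\nu*\phi)$ is weakly continuous in $\nu$. Indeed, the integrand converges pointwise and is dominated by $\nu*(x^2\phi)$, which converges in $L^1$. So $F_{S_l}(0)$ has a limit below $1$, contradicting (P).

*Step 4: if every source has an atom, all have finite Shannon entropy.* For $o_{kl}\ne0$ we have $H_t(Y_k)\ge H_t(o_{kl}S_l)\ge H_t(S_l)+\log|o_{kl}|$. Also

$$\sum_{k,l}o_{kl}^2\big(H_t(Y_k)-H_t(S_l)\big)=I(Y+tN)\le I(Y).$$

Each difference with $o_{kl}\neq0$ is therefore bounded in $t$. Given $j$, choose $k$ and $l\ne j$ with $o_{kj}o_{kl}\ne0$. Then

$$I(S_j;Y_k+tN)\le H_t(Y_k)-H_t(o_{kl}S_l)\le C.$$

Consider the event, of probability $p_0>0$, that all sources other than $S_j$ equal prescribed atoms. Revealing whether it occurs adds at most $\log2$ to the information. Hence $p_0\,I(S_j;o_{kj}S_j+tN)\le C+\log2$. Letting $t\to0$ gives $I(S_j;S_j)<\infty$. This means that $S_j$ is discrete with finite entropy. □

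### 3.2 Application to the KDE Contrast

**Theorem 2** *Assume (S), (H), and at least one of the following conditions:*

*(i) at most one source is discrete;*

*(ii) no source has a singular continuous part.*

*Then every sequence of global minimisers of $f$ on $SO(m)$ is consistent. For $m=2$, (S) and (H) alone suffice.*

*Proof.* We use (2), (3), Lemma 2 and Lemma 1(c), noting that $n^{-1/2}=o(h)$. After passing to almost surely convergent subsequences, the following deterministic claim remains. Let $D_n\to I_m$ be diagonal, and let $O_n\to O$ minimise

$$\mathcal R_n(O')=\sum_kR_h\big((O'D_nS)_k\big)$$

over $O(m)$ up to $o(1)$. Then $I(OS)=0$.

Define $\mathcal H_n$ in the same way with $H_h$ in place of $R_h$. Then

$$\mathcal H_n(O_n)-\mathcal H_n(I_m)=I(O_nD_nS+hN), \tag{9}$$

and the lower limit of the right side is at least $I(OS)$. Since $|\mathcal R_n-\mathcal H_n|\le C$, we conclude that $I(OS)<\infty$.

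*Case (i).* Let $\mathcal K$ and $\mathcal B$ be the sets of rows and columns in the indecomposable blocks of $O$ of size at least two. By Theorem 1, every source in $\mathcal B$ has a density of finite entropy.

Multiply the rows $\mathcal K$ of $O_n$ from the left by $O_{\mathcal K\mathcal B}^\top$, and leave the other rows unchanged. This gives an orthogonal competitor whose new rows tend to $e_l^\top$, $l\in\mathcal B$. By (4) and Lemma 1(b), $R_h=H_h+o(1)$ on both the old rows $\mathcal K$ and the new ones.

By upper semicontinuity, the new rows contribute at most $\sum_{\mathcal B}H(S_l)+o(1)$. The old rows contribute the mutual information of their smoothed outputs plus the joint entropy of these outputs, up to $o(1)$. That joint entropy is at least

$$H\big((O_nD_n)_{\mathcal K\mathcal B}S_{\mathcal B}\big)=\sum_{\mathcal B}H(S_l)+o(1).$$

Minimality and lower semicontinuity force $I(O_{\mathcal K\mathcal B}S_{\mathcal B})=0$, hence $I(OS)=0$.

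*Case (ii).* Let $a_l$ be the total mass of the atoms of $S_l$. For the law of $S_l$, the ratio in (5) tends to $e^{-N^2/2}$ at each atom. By Lebesgue differentiation, it tends to $1$ almost everywhere for the absolutely continuous part. Its mean is bounded by Lemma 1(a), so the positive part of its logarithm is uniformly integrable. Fatou's lemma gives

$$\mathcal R_n(I_m)-\mathcal H_n(I_m)\le-\tfrac12\sum_la_l+o(1). \tag{10}$$

Now let $o_{kl}\ne0$. Split the law of $(O_nD_nS)_k$ as $\nu'+\nu''$, according to whether $S_l$ is drawn from its atomic or its continuous part. The measure $\nu'$ has mass $a_l$ and contributes at least $-a_l/2$ to (5).

If $\nu''\ne0$, write $\log g=\log(\nu''*\phi_h)+\ell$ with $\ell\ge0$. Against $\nu''$, the first summand contributes $o(1)$ to (5), by (4) and Lemma 1(b). For each $M$, the second contributes at least

$$\int\min(\ell,M)\,d(\nu''*\phi_h-\nu'')-e^{-M}\int e^{\ell}\,d\nu''\ge o(1)-Ce^{-M}.$$

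Here we used Lemma 1(a) and the fact that $\nu''*\phi_h-\nu''\to0$ in total variation. Thus $R_h-H_h\ge-a_l/2-o(1)$ for row $k$.

Since $\det O\ne0$, the rows can be matched with distinct columns through nonzero entries. Hence $\mathcal R_n(O_n)-\mathcal H_n(O_n)\ge-\frac12\sum_la_l-o(1)$. With (9), (10) and minimality, this gives $I(OS)=0$.

For $m=2$, failure of (i) implies (ii). □

## 4. EFFICIENCY OF THE GLOBAL MINIMUM

Throughout this section (S) and (H) hold, and each source has finite Fisher information. That is, $S_k$ has a density $p_k$ whose square root lies in the Sobolev space $H^1(\mathbb R)$. Put $\psi_k=-p_k'/p_k$ and $J_k=\mathrm E\psi_k(S_k)^2$. Recall that $J_k\ge1$, with equality only for a Gaussian source.

### 4.1 The Smoothed Sample of One Source

Until Section 4.4 we fix $k$ and drop it from the notation. Thus $s_i$ stands for $s_{ki}$, with law $P$, density $p$ and empirical law $\mu$. The other sources form the vectors $v_i\in\mathbb R^{m-1}$.

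Let $b$ be $h$ times the sample standard deviation of the $s_i$. We may assume $h/2\le b\le2h$. Put $a=b/\sqrt2$, $u_0=\sqrt p$, and

$$G=\mu*\phi_a,\qquad u=\sqrt G,\qquad g=G*\phi_a=\mu*\phi_b,\qquad g_i=g(s_i).$$

We need two families of weights,

$$\kappa_i=\frac{\phi_a(\cdot-s_i)}{G},\qquad \pi_i=\frac{\phi_a(\cdot-s_i)}{g_i}.$$

Clearly $\mathbb E_i\kappa_i=1$. By Lemma 1(a), the function $r=\mathbb E_i\pi_i$ satisfies $r+h|r'|\le C$. Let $\omega$ stand for either family. Then

$$\mathbb E_i\omega_i\le C,\qquad\int\omega_iu^2=1,\qquad\mathbb E_i\Big(\int\omega_iu|\alpha|\Big)^2\le C\|\alpha\|^2\quad(\alpha\in L^2). \tag{11}$$

**Lemma 3** *Put $\eta=u(r-1)$. In probability, $u\to u_0$ and $\eta\to0$ in $H^1$, $\|ur'\|\to0$, and $n^{-1}\mathbb E_i\|\omega_iu\|_{H^1}^2\to0$.*

*Proof.* Let $I_j=[jh,(j+1)h)$ and $P_j=P(I_j)$. Split the cells at $|x|=L=\epsilon(nh)^{1/3}$, use $P(|x|>L)=o(L^{-2})$, and let $\epsilon\to0$. By (H),

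$$\sum_j\min(1,nP_j)=o(n^{1/3}h^{-2/3})=o(nh^2). \tag{12}$$

*A local approximation.* Let $D_j$ be the supremum of $|\mu(I)-P(I)|$ over intervals $I\subset I_j$. Then $\mathrm ED_j\le2P_j$. Symmetrisation and Doob's inequality give $\mathrm ED_j^2\le CP_j/n$. With $d_j^2=\min(D_j^2/P_j,D_j)$, it follows that

$$D_j\le\sqrt{P_j}\,d_j+d_j^2,\qquad\sum_jd_j^2=o_P(h^2).$$

Define nonnegative functions by

$$\begin{aligned}
\varepsilon_1(x)^2&=h^{-3}\sum_je^{-|j-x/h|}d_j^2,\\
\varepsilon_2(x)^2&=h^{-2}\int e^{-|z|}\big(u_0(x+hz)-u_0(x)-hzu_0'(x)\big)^2dz,\\
\varepsilon_3&=|u_0'|\min(1,h|u_0'|/u_0).
\end{aligned}$$

Their sum $\varepsilon$ tends to $0$ in $L^2$, in probability. For $\varepsilon_3$, note that $u_0'=0$ almost everywhere on $\{u_0=0\}$. Also $h^2u_0'^2\le hu_0\varepsilon+h^2\varepsilon^2$.

For almost every $x$ and every $K$ with $|K(z)|+|K'(z)|\le e^{-|z|}$, we claim that

$$\Big|\frac1h\int K\Big(\frac{y-x}h\Big)\mu(dy)-\int K(z)\big(p(x)+hzp'(x)\big)dz\Big|\le C(hu_0\varepsilon+h^2\varepsilon^2)(x). \tag{13}$$

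With $P$ in place of $\mu$, this follows by squaring the expansion of $u_0(x+hz)$. Replacing $P$ by $\mu$ costs at most $Ch^{-1}\sum_je^{-|j-x/h|}D_j$. By Cauchy–Schwarz, this is at most $C(u_0+h\varepsilon)h\varepsilon_1+Ch^2\varepsilon_1^2$, which proves (13).

*Pointwise bounds.* The first three assertions follow once we show that, almost everywhere,

$$|u-u_0|+|\eta|\le Ch\varepsilon,\qquad|u'-u_0'|+|u'(r-1)|+|ur'|\le C\varepsilon. \tag{14}$$

Let $c_0$ be a small constant. Suppose first that $h\varepsilon\ge c_0u_0$ at $x$. Then $|u_0'|\le C\varepsilon$. By (13), $u^2\le Ch^2\varepsilon^2$ and $4u'^2\le\mu*(\phi_a'^2/\phi_a)\le C\varepsilon^2$. Together with $r+h|r'|\le C$, this gives (14).

Otherwise put $\delta=h\varepsilon/u_0<c_0$ and $\varsigma=hp'/p$ at $x$, so that $\varsigma^2\le C\delta$. By (13),

$$G=p(1+O(\delta)),\qquad hG'=p(\varsigma+O(\delta)).$$

This gives the bounds on $u-u_0$ and $u'-u_0'$. Again by (13), $\Upsilon(z)=g(x+hz)/p(x)-1$ differs from $\varsigma z$ by $O(\delta e^{|z|})$, and likewise for the derivatives.

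Both $r(x)$ and $hr'(x)$ have the form $h^{-1}\int K((y-x)/h)\,\mu(dy)/g(y)$. Here $K$ has Gaussian decay, and its integral is $1$ and $0$ respectively. Insert the identity

$$\frac1g=\frac{1-\Upsilon}{p(x)}+\frac{\Upsilon^2}{g}.$$

The last term contributes $O(\delta)$ by Lemma 1(a). By (13), the first contributes $\int K(z)(1-\varsigma z)(1+\varsigma z)\,dz+O(\delta)=\int K+O(\delta)$. Hence $|r-1|+h|r'|\le C\delta$, which completes (14).

*The last assertion.* Put $z_i=(x-s_i)/a$. Then $|(\omega_iu)'|\le\omega_i(u|z_i|/a+|u'|)$. For $s_i\in I_j$ we have

$$\int\omega_i^2u^2(1+z_i^2)\le C/\mu(I_j),$$

because $\kappa_i\le e^{C(1+|z_i|)}/\mu(I_j)$ and $\pi_i(1+z_i^2)\le C/\mu(I_j)$.

Let $\mathcal N$ be the number of occupied cells, which is $o_P(nh^2)$ by (12). The function $\varrho=n^{-1}\mathbb E_i\omega_i^2$ satisfies $\varrho\le C$ and $\int\varrho u^2\le C\mathcal N/n$. For every bounded function $\beta$, therefore,

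$$n^{-1}\mathbb E_i\|\omega_iu\|_{H^1}^2\le C(h^{-2}+\|\beta\|_\infty^2)\,\mathcal N/n+C\|u'-\beta u\|^2 .$$

The limit $C\|u_0'-\beta u_0\|^2$ of the right side can be made arbitrarily small. □

### 4.2 Random Translations

We now condition on the $s_i$. By the subsequence criterion, limits in probability that involve only the $s_i$ may be treated as ordinary limits.

For $\theta\in\mathbb R^{m-1}$ put $t_i=\theta^\top v_i$. For a function $\alpha$ and a family of functions $\chi=(\chi_i)$ write

$$\alpha^i=\alpha(\cdot+t_i),\quad\delta_i\alpha=\alpha^i-\alpha,\quad T_\theta\chi=\mathbb E_i\,\chi_i(\cdot-t_i),\quad\|\chi\|_\omega^2=\mathbb E_i\int\omega_i\chi_i^2 .$$

In Lemmas 4 and 5, the given functions do not depend on the $v_i$.

**Lemma 4** *Let the $v_i$ be independent copies of any square integrable vector $v$.*

*(a) For $\chi_i\in H^1$,*

$$\mathrm E\sup_{\theta\ne0}|\theta|^{-2}\|T_\theta\chi-\mathrm ET_\theta\chi\|^2\le Cn^{-1}\,\mathrm E|v|^2\;\mathbb E_i\|\chi_i'\|^2 .$$

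*(b) Let $A_i\in C^1$ satisfy $\mathbb E_iA_i'(t)^2\le B(|t|)^2$ for all $t$, with $B$ bounded and nondecreasing. With $\sigma^2=\mathrm E[|v|^2B(2\rho|v|)^2]$,*

$$\mathrm E\sup_{|\theta|\le\rho}\big|\mathbb E_i\big(A_i(t_i)-\mathrm EA_i(t_i)\big)\big|\le C\rho\sigma/\sqrt n .$$

*Proof.* (a) Let $\epsilon_i$ be independent random signs. By Plancherel's theorem and symmetrisation, it suffices to show, for fixed $v_i$ and complex numbers $c_i$, that

$$\mathrm E\sup_{y\ne0}|y|^{-2}\Big|\sum_i\epsilon_ic_i(e^{\mathrm iy^\top v_i}-1)\Big|^2\le C\sum_i|c_i|^2|v_i|^2 .$$

By Dudley's entropy bound, this holds if the functions $v\mapsto(e^{\mathrm iy^\top v}-1)/(|y||v|)$ have covering numbers polynomial in the inverse radius, uniformly in $L^2$ of any probability measure.

Such a function equals $\Phi(|y||v|,\cos\angle(y,v))$, where $\Phi(x,z)=(e^{\mathrm ixz}-1)/x$. We have $|\partial_z\Phi|\le1$, $|\partial_x\Phi|\le1/2$ and $|\Phi|\le3/(1+x)$. Hence $\Phi$ is uniformly Hölder of order $1/3$ in the variable $1/(1+x)$. The functions $v\mapsto1/(1+|y||v|)$ are totally ordered with values in $[0,1]$, so they admit $\epsilon$-nets in $L^1$ of size $1+1/\epsilon$. Combining these with nets for $y/|y|$ proves the claim.

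(b) We may assume $A_i(0)=0$. Consider a ball of radius $\delta\le\rho$ about $\theta_0$, where $|\theta_0|\le\rho$. On it, the oscillation of $A_i(\theta^\top v)$ is at most $\int_{|t|\le\delta|v|}|A_i'(\theta_0^\top v+t)|\,dt$. The mean square of this bound over $i$ and $v$ is at most $4\delta^2\sigma^2$.

Regard $A_i(\theta^\top v)-\mathrm EA_i(\theta^\top v)$ as a function of $(i,v)$, with $i$ uniform. This class has an envelope of norm at most $C\rho\sigma$, and is covered by $(3\rho/\delta)^{m-1}$ brackets of size $C\delta\sigma$. The bracketing inequality [15, Corollary 19.35] bounds the mean supremum of its empirical process by

$$C\int_0^{C\rho\sigma}\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon\le C\rho\sigma.$$

This proves (b) when the $n$ indices are drawn with replacement. By Jensen's inequality, the bound survives deleting repeated indices, and then averaging over the set of indices drawn. Each index is drawn with the same probability, which is at least $1-1/e$. □

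Fix any sequence $\rho_n\to0$ with $\sqrt n\rho_n\to\infty$. We write $o_*(B(\theta))$ for a quantity whose ratio to $B(\theta)$ tends to $0$ in probability, uniformly in $0<|\theta|\le\rho_n$. A quantity is *negligible* if it is $o_*(|\theta|^2+1/n)$. Truncating $|v_i|$ shows that, even for $c_i$ depending on $\theta$ and the data,

$$0\le c_i\le C,\quad\mathbb E_ic_i=o_*(1)\quad\Longrightarrow\quad\mathbb E_it_i^2c_i=o_*(|\theta|^2). \tag{15}$$

**Lemma 5** *Let $\alpha\to\alpha_0$ and $\bar\chi:=\mathbb E_i\chi_i\to\chi_0$ in $H^1$ as $n\to\infty$.*

*(a) $\|\delta\alpha-t\alpha_0'\|_\omega=o_*(|\theta|)$.*

*(b) If $n^{-1}\mathbb E_i\|\chi_i'\|^2\to0$, then $\|T_\theta\chi-\bar\chi\|=o_*(|\theta|)$.*

*(c) If $|\chi_i|\le C\omega_iu$, then, up to a negligible term,*

$$\mathbb E_i\int\chi_i\,\delta_i\alpha=\mathbb E_i\,t_i\int\chi_i\alpha'-\frac{|\theta|^2}2\int\chi_0'\alpha_0' .$$

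*Proof.* (a) Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and put

$$\Omega_\tau=\sup_{0<|t|\le\tau}\big|(\alpha_0(\cdot+t)-\alpha_0)/t-\alpha_0'\big|.$$

The maximal theorem and Lebesgue differentiation show that $\|\Omega_\tau\|$ is bounded and tends to $0$ with $\tau$. We have

$$|\delta_i\alpha-t_i\alpha_0'|\le|\theta||v_i|\big(\mathcal M(\alpha'-\alpha_0')+\Omega_{\rho_n|v_i|}\big).$$

Divide by $|\theta|$, square, and take expectations, using $\mathbb E_i\omega_i\le C$.

(b) Lemma 4(a) handles the centred part. Since $|\mathrm Ee^{\mathrm iy\theta^\top v}-1|\le\min(|y\theta|,|y\theta|^2)$, Plancherel's theorem gives

$$\|\mathrm ET_\theta\chi-\bar\chi\|^2\le|\theta|^2\int y^2|\widehat{\bar\chi}(y)|^2\min(1,\rho_n^2y^2)\,dy=o(|\theta|^2).$$

(c) Put $A_i(t)=\int\chi_i(\alpha(\cdot+t)-\alpha-t\alpha')$. By (11), Lemma 4(b) applies with $B(\tau)=C\sup_{|t|\le\tau}\|\alpha'(\cdot+t)-\alpha'\|$, and $\sigma\to0$ uniformly in $\rho\le2\rho_n$. Summing over the radii $\rho=2^j/\sqrt n$, $j\ge0$, shows that the centred part is negligible.

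The function $\mathbb E_iA_i$ vanishes to first order at $0$. Its second derivative $-\int\bar\chi'\alpha'(\cdot+t)$ is bounded and equicontinuous. Taylor's formula and dominated convergence give the mean. □

### 4.3 The Contrast of One Output

Let $\mu_\theta$ be the empirical law of the $y_i=s_i+t_i$, and let $\hat\sigma(\theta)$ be its standard deviation. Put

$$L(\theta)=R_{h\hat\sigma(\theta)}(\mu_\theta),\qquad\xi=\sqrt n\,\mathbb E_i\,\psi(s_i)v_i .$$

**Proposition 1** *We have*

$$L(\theta)-L(0)\ge\frac{\theta^\top\xi}{\sqrt n}+\frac J2|\theta|^2+o_*(|\theta|^2+1/n). \tag{16}$$

*For each fixed $\tau$, equality holds at $\theta=\tau/\sqrt n$ up to $o_P(1/n)$.*

*Proof.* The ratio $\hat\sigma(\theta)/\hat\sigma(0)$ is $1+O_P(1)(|\theta|^2+1/n)$. By (4), Lemma 1(b) and Lemma 2, replacing $h\hat\sigma(\theta)$ by $b$ has a negligible effect. Put

$$\tilde G=\mu_\theta*\phi_a,\qquad\tilde g_i=(\mu_\theta*\phi_b)(y_i),\qquad\zeta=\sqrt{\tilde G}-u.$$

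We must bound $\mathbb E_i\log(\tilde g_i/g_i)$ from above, where

$$\tilde g_i/g_i=\int\pi_i\,(u+\delta_iu+\zeta^i)^2 . \tag{17}$$

Fix $\epsilon\in(0,1)$. Choose $\lambda\in C_c^\infty$ such that $\beta=\lambda'$ satisfies $\|u_0'-\beta u_0\|\le\epsilon$. This is possible because the integral of an approximating function can be cancelled by a low, wide bump.

Write $Y\lesssim B$ if $Y\le\Xi_nB+o_*(|\theta|^2)$, where $\Xi_n\geq0$ is independent of $\theta$ and has mean bounded uniformly in $n$ and $\epsilon$. By Lemma 5(a) and (11),

$$\|\delta u-t\beta u\|_\omega^2\lesssim\epsilon^2|\theta|^2 . \tag{18}$$

*Step 1: $\|\zeta\|=o_*(|\theta|)$.* Put $W=e^{-\lambda}T_\theta(\kappa ue^\lambda)$ and $B_i=e^\lambda\delta_i(ue^{-\lambda})$. Since $\tilde G=T_\theta(\kappa u^2)$, we have $\tilde G-uW=-T_\theta(\kappa uB)$. Cauchy–Schwarz gives $|\tilde G-uW|^2\le\tilde G\,T_\theta(\kappa B^2)$.

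Divide the identity $\tilde G-u^2=u(W-u)+(\tilde G-uW)$ by $\sqrt{\tilde G}+u$. This yields

$$\|\zeta\|\le\|W-u\|+\|B\|_\kappa .$$

The first term is $o_*(|\theta|)$ by Lemmas 3 and 5(b). Lemma 5(a) gives $\|B\|_\kappa^2\lesssim\epsilon^2|\theta|^2$. As $\zeta$ does not depend on $\epsilon$, the claim follows.

*Step 2: $\int r(\tilde G-G)$ is negligible.* Both $G$ and $\tilde G$ have integral $1$, and $u^2=(u-\delta_iu)u^i+(\delta_iu)^2$. Hence

$$\int r(\tilde G-G)=\mathbb E_i\int\kappa_i\Big[u\,\delta_i\eta-\eta\,\delta_iu-\delta_iu\,\delta_i\eta+(\delta_iu)^2(r^i-1)\Big].$$

By Lemmas 3 and 5(c), the first two terms equal $\mathbb E_it_i\int\kappa_iu^2r'$ up to a negligible term. The coefficient of $\theta$ here is centred, with mean square at most $C\|ur'\|^2/n=o(1/n)$ by (11). These terms are therefore negligible. The third is negligible by Lemma 5(a).

For the fourth, use (18) to replace $\delta_iu$ by $t_i\beta u$. Then apply (15), noting that

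$$\mathbb E_i\int\kappa_iu^2|r^i-1|=\int\tilde G|r-1|\le2\|\eta\|+C\|\zeta\|^2=o_*(1).$$

Finally let $\epsilon\to0$.

*Step 3: the linear part of (17).* Put $\ell_i=2\int\pi_iu(\delta_iu+\zeta^i)$. Note that $\ell_i\ge-2$. By Lemma 5(b) and Steps 1 and 2, the term

$$2\,\mathbb E_i\int\pi_iu\zeta^i=2\int T_\theta(\pi u)\,\zeta=\int r(\tilde G-G-\zeta^2)+o_*(|\theta|^2)$$

is negligible. Since $\|u_0'\|^2=J/4$, Lemma 5(c) turns the rest of $\mathbb E_i\ell_i$ into $2\,\mathbb E_it_i\int\pi_iuu'-J|\theta|^2/4$.

Lemma 1(a) gives $\mathbb E_i\int\pi_iu^2(x-s_i)^2dx\le Ch^2$. Therefore

$$\mathbb E_i\int\pi_iu^2(\beta-\beta(s_i))^2\to0. \tag{19}$$

Compare $u'$ with $\beta u$ by (11), and $-\psi$ with $2\beta$ by the law of large numbers. With (19), this gives

$$\mathbb E_i\Big(2\int\pi_iuu'+\psi(s_i)\Big)^2\le C\epsilon^2+o_P(1).$$

The left side does not depend on $\epsilon$, so it is $o_P(1)$. Computing a conditional variance as in Step 2, we obtain

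$$\mathbb E_i\ell_i=-\frac{\theta^\top\xi}{\sqrt n}-\frac J4|\theta|^2+o_*(|\theta|^2+1/n). \tag{20}$$

*Step 4: indices with $\tilde g_i\le9g_i$.* Put

$$\gamma_i=t_i\beta(s_i)\mathbf 1\{|v_i|\le\rho_n^{-1/2}\},\qquad Z_i^2=\int\pi_i(\delta_iu-\gamma_iu)^2 .$$

Then $\max_i|\gamma_i|\to0$. The law of large numbers, (15), (18) and (19) give

$$\mathbb E_i\gamma_i^2=\|\beta u_0\|^2|\theta|^2+o_*(|\theta|^2),\qquad\mathbb E_iZ_i^2\lesssim\epsilon^2|\theta|^2 . \tag{21}$$

Let $e_i^2=(\phi_a*\zeta^2)(y_i)$, so that $\int\pi_i(\zeta^i)^2=e_i^2/g_i$, and let $U_i=Z_i+e_i/\sqrt{g_i}$. Expand the square in (17) about $(1+\gamma_i)u$, and bound the logarithm by its tangent at $(1+\gamma_i)^2$. This gives

$$\log(\tilde g_i/g_i)-\ell_i+\gamma_i^2\le C\big(|\gamma_i|^3+|\gamma_i|U_i+U_i^2\big). \tag{22}$$

Lemma 1(a), applied to $\mu_\theta$, shows that $\mathbb E_i\,e_i^2/\tilde g_i\le C\|\zeta\|^2$. By (21) and Step 1, the indices with $\tilde g_i\le9g_i$ thus contribute $\lesssim\epsilon|\theta|^2$ to the average of (22).

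*Step 5: indices with $\tilde g_i>9g_i$.* Here $X_i=\sqrt{\tilde g_i/g_i}>3$, and the left side of (22) is at most $CX_i$.

Suppose first that $\sqrt{g(y_i)}\ge\frac23\sqrt{\tilde g_i}$. Minkowski's inequality gives

$$\tfrac23X_i\le\Big(\int\pi_i(u^i)^2\Big)^{1/2}\le\tfrac32+Z_i .$$

Hence $X_i\le12Z_i^2$, and (21) applies.

Otherwise, Minkowski's inequality $\sqrt{\tilde g_i}\le\sqrt{g(y_i)}+e_i$ gives $\sqrt{g(y_i)}\le\sqrt{\tilde g_i}\le3e_i$. Put $\zeta^*=(\phi_b*\zeta^2)^{1/2}$, so that $\|\zeta^*\|=\|\zeta\|$. We have $\phi_a(\cdot+t)\le C\phi_b$ for $|t|\le b$. For $|x-y_i|\le b$ it follows that

$$e_i\le C\zeta^*(x),\qquad u(x)\le C\sqrt{g(y_i)}\le C\zeta^*(x),\qquad(\kappa_iu)(x-t_i)\ge\frac{c}{b\sqrt{g_i}}.$$

Since $X_i\le3e_i/\sqrt{g_i}$, these indices contribute at most

$$C\int_{\{u\le C\zeta^*\}}T_\theta(\kappa u)\,\zeta^*\le C\|\zeta\|\big(\|T_\theta(\kappa u)-u\|+\|\zeta\|\big)=o_*(|\theta|^2).$$

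Combine Steps 4 and 5 with (20) and (21). As $\epsilon\to0$ we have $\|\beta u_0\|^2\to J/4$, and (16) follows.

*Step 6: the reverse inequality.* The family $p(s+\theta^\top v)$ is differentiable in quadratic mean, since $u_0\in H^1$ and $\mathrm E|v|^2<\infty$. For $\theta=\tau/\sqrt n$, Le Cam's expansion [15, Theorem 7.2 and Example 6.5] gives

$$\mathcal L:=\sum_i\log\frac{p(y_i)}{p(s_i)}=-\tau^\top\xi-\frac J2|\tau|^2+o_P(1).$$

It also shows that the true law is mutually contiguous with the law $\mathrm P'$ under which the $y_i$ have density $p$ and are independent of the $v_i$.

Inequality (16) reads $n(L(\theta)-L(0))\ge-\mathcal L-o_P(1)$. Now $L(\theta)$ is the same function of the $y_i$ as $L(0)$ is of the $s_i$. We may therefore apply this inequality under $\mathrm P'$, with $y_i$ and $-\tau$ in place of $s_i$ and $\tau$. It gives $n(L(0)-L(\theta))\ge\mathcal L-o_{P'}(1)$. Contiguity transfers this bound to the true law. □

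### 4.4 The Limit Law

For $k\ne l$ put $\xi_{kl}=\sqrt n\,\mathbb E_i\psi_k(s_{ki})s_{li}$ and $c_{kl}=\sqrt n\,\mathbb E_is_{ki}s_{li}$. These statistics are jointly asymptotically normal. For a matrix $T$ with zero diagonal define

$$\Lambda(T)=\sum_{k\ne l}\Big(\xi_{kl}T_{kl}+\frac{J_k}2T_{kl}^2+\frac12T_{kl}T_{lk}\Big).$$

This is the quadratic approximation, at $\Theta=T/\sqrt n$, of the negative log-likelihood with *known* source densities. It is strictly convex because $J_kJ_l>1$.

**Theorem 3** *Assume (S), (H) and $J_k<\infty$ for all $k$. Every sequence of global minimisers of $f$ on $OB(m)$ is consistent, and its demixing error satisfies*

$$\sqrt n\,\theta_{kl}=-\frac{J_l\xi_{kl}-\xi_{lk}}{J_kJ_l-1}+o_P(1). \tag{23}$$

*In particular, the pairs $\sqrt n(\theta_{kl},\theta_{lk})$, $k<l$, are asymptotically independent and centred normal, with covariance equal to the Cramér–Rao bound*

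$$\begin{pmatrix}J_k&1\\1&J_l\end{pmatrix}^{-1}.$$

*Every sequence of global minimisers on $SO(m)$ satisfies*

$$\sqrt n\,\theta_{kl}=-\frac{\xi_{kl}-\xi_{lk}+(J_l-1)c_{kl}}{J_k+J_l-2}+o_P(1). \tag{24}$$

*Proof.* On $SO(m)$, consistency is Theorem 2. On $OB(m)$, the rows of $Q$ have norm $1+o_P(1)$. The densities are bounded, so the entropies $H(S_l)$ are finite. By (4), Lemmas 1(b) and 2, and $H_h\ge H$, the right side of (2) is at least

$$I(QS)+\sum_lH(S_l)-o_P(1),$$

uniformly in $Q$. At $Q=\hat D^{-1}$ it is at most $\sum_lH(S_l)+o_P(1)$. So $I(QS)\to0$ in probability at the minimiser. A limit matrix has unit rows and independent outputs. It is therefore orthogonal, and hence a signed permutation.

Choose $\rho_n\to0$ so slowly that $\sqrt n\rho_n\to\infty$ and the minimiser has $|\Theta|\le\rho_n$ with probability tending to one. Let $L_k$ be the function $L$ of Section 4.3 for source $k$, and let $\theta_k$ list the off-diagonal entries in row $k$ of $\Theta$. Since $R_{cb}(cU)=R_b(U)+\log c$, the contrast (2) equals

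$$\sum_kL_k(\theta_k)-\log\det(I_m+\Theta).$$

Subtract $\sum_kL_k(0)$, multiply by $n$, and call the result $\mathcal F(T)$, where $T=\sqrt n\,\Theta$. Proposition 1 gives

$$\mathcal F(T)\ge\Lambda(T)-o_P(1)(1+|T|^2),\qquad|T|\le\sqrt n\rho_n . \tag{25}$$

We also need a good competitor. Fix $\epsilon>0$ and a ball in $\mathbb R^{m-1}$. By the second part of Proposition 1 and Fubini's theorem, the set of $\tau$ in this ball where $n(L_k(\tau/\sqrt n)-L_k(0))$ differs from its quadratic approximation by more than $\epsilon$ has measure $o_P(1)$.

On $OB(m)$ every small $\Theta$ is feasible. Let $T^*=O_P(1)$ minimise $\Lambda$. With probability tending to one, some $T$ within distance $\epsilon$ of $T^*$ avoids all the exceptional sets. Hence $\min\mathcal F\le\Lambda(T^*)+o_P(1)$. By (25) and strict convexity, the minimiser of $\mathcal F$ is $O_P(1)$, and then equals $T^*+o_P(1)$. This is (23).

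The covariance follows from $\operatorname{Var}\xi_{kl}=J_k$ and $\operatorname{Cov}(\xi_{kl},\xi_{lk})=1$. Statistics of different unordered pairs are uncorrelated.

On $SO(m)$, the matrix $(I_m+\Theta)\hat\Sigma(I_m+\Theta)^\top$ must be diagonal. Feasible points in the range of (25) thus satisfy

$$T_{kl}+T_{lk}+c_{kl}=o_P(1)(1+|T|).$$

Conversely, take $O=\exp(\Omega/\sqrt n)$ in (3), with $\Omega$ skew-symmetric. Then $T_{kl}=\Omega_{kl}-c_{kl}/2+o_P(1)$, in the $C^1$ norm on bounded sets of $\Omega$. With the other free entries of $\Omega$ fixed, row $k$ of $T$ is thus close to a translate of row $k$ of $\Omega$. So the exceptional sets pull back to sets of measure $o_P(1)$.

The preceding argument now applies, with $T^*$ minimising $\Lambda$ subject to $T_{kl}+T_{lk}=-c_{kl}$. This minimiser is (24). □

On both domains, the global minimum of the KDE contrast therefore behaves as if the source densities were known. The difference between (23) and (24) is the familiar price of the whiteness constraint [3].

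## 5. TWO COUNTEREXAMPLES

The experiments in [13] use $h=1$. For a fixed bandwidth, the assumption made there can fail completely.

**Proposition 2** *For every fixed $h>0$ there is a smooth, symmetric, log-concave, non-Gaussian density with the following property. For two sources with this density, with probability tending to one, every global minimiser on $SO(2)$ mixes them at an angle within $1^\circ$ of an odd multiple of $45^\circ$.*

*Proof.* Take $p=\phi\,(1+\epsilon\chi)$, where $\chi\in C_c^\infty$ is even and orthogonal to $1$ and $x^2$ in $L^2(\phi)$. For small $\epsilon>0$, this is a log-concave density of variance $1$.

The first variation of $R_h$ at $\phi$ is a quadratic polynomial minus $r_0=\phi_h*(\phi/(\phi*\phi_h))$. The function $r_0$ is a multiple of a centred Gaussian density, so it is even and not a polynomial. Let $\hat r_j$ and $\hat\chi_j$ be the coefficients of $r_0$ and $\chi$ in the orthonormal Hermite basis. Uniformly in $\alpha$,

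$$R_h(S_1\cos\alpha+S_2\sin\alpha)=R_h(\phi)-\epsilon\sum_{j=4,6,\dots}\hat r_j\hat\chi_j(\cos^j\alpha+\sin^j\alpha)+O(\epsilon^2).$$

The second output has the same law as the first.

Choose $(\hat\chi_j)_{j\ge4}$ close to $(-\hat r_j)_{j\ge4}$ in $\ell^2$. The coefficient of $\epsilon$ is then uniformly close to $\sum_{j\ge4}\hat r_j^2(\cos^j\alpha+\sin^j\alpha)$, which is minimal exactly at the odd multiples of $45^\circ$. Take $\epsilon$ small. Empirical laws converge in the quadratic Wasserstein distance, so the empirical contrast converges uniformly by Lemma 1(c). □

The second example shows that the rate in Theorem 3 does not extend to all sources of Theorem 2. It uses a failure of concavity of $R_1$. Such failures are known for related kernel entropies [11].

**Proposition 3** *For every bandwidth sequence satisfying (H) there are two bounded sources without atoms such that, along a subsequence and with probability tending to one, every global minimiser on $SO(2)$ has $|\Theta|\ge ch_n$.*

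*Proof.* Let $\nu$ have masses $1-2\epsilon,\epsilon,\epsilon$ at the points $0,D,D+1$. Let $\sigma$ have masses $1,-2,1$ at the same points. With $\gamma=(\sigma*\phi)/(\nu*\phi)$, the second derivative of $R_1$ at $\nu$ in direction $\sigma$ is $\int\gamma^2d\nu-2\int\gamma\,d\sigma$.

Let $\epsilon\to0$ and then $D\to\infty$. The term $-2\gamma(D+1)$ dominates, and it is positive because $\phi(0)<2\phi(1)$. So there are finitely supported laws with

$$R_1\big(\tfrac12(\nu_0+\nu_1)\big)<\tfrac12\big(R_1(\nu_0)+R_1(\nu_1)\big). \tag{26}$$

For a mixture of widely separated pieces, $R_1$ approaches the average of its values on the pieces plus the entropy of the weights. Let $U$ be the centred equal mixture of $2M$ alternating copies of $\nu_0$ and $\nu_1$, spaced $2K$ apart. Adding $K$ times a random sign superposes neighbouring copies. For large $M$, and then large $K$, this strictly lowers $R_1$, by (26). By Lemma 1(c), there is a bounded standardised $S_2$ with smooth density such that

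$$R_1(U+KS_2)<R_1(U).$$

Let $S_1$ be the standardised version of $U_0+\sum_{j\ge1}h_{n_j}U_j$. Here $U_0$ is a random sign, the other $U_j$ are copies of $U$, all are independent, and $n_j$ grows rapidly. This source has no atoms. Its standardising factor $c_1$ is as close to $1$ as we wish if $n_1$ is large.

At $n=n_j$, the earlier terms take finitely many values, with gaps much larger than $h$. The later terms sum to $o(h)$. Also $\hat D=I_2+O_P(n^{-1/2})$, since the sources are bounded.

Consider the rotation by the angle $xh$. Its second output contributes $H(S_2)+o_P(1)$ to the contrast. By Lemmas 1 and 2, uniformly in $|x|\le K$, the contrast therefore equals

$$R_1(c_1U+xS_2)+o_P(1)$$

plus a term independent of $x$. Its value at $x=K$ is smaller than all its values on a fixed neighbourhood of $x=0$. □

Three limitations remain. Theorem 2 leaves open the case in which two sources are discrete and a third has a singular continuous part. We do not claim that the lower bound on $h$ in (H) is necessary. Finally, the results describe the global minimum and do not assert that a local algorithm finds it.

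## REFERENCES

[1] S. G. Bobkov, G. P. Chistyakov, and F. Götze. Fisher information and the central limit theorem. *Probability Theory and Related Fields*, 159:1–59, 2014.

[2] R. Boscolo, H. Pan, and V. P. Roychowdhury. Independent component analysis based on nonparametric density estimation. *IEEE Transactions on Neural Networks*, 15(1):55–65, 2004.

[3] J.-F. Cardoso. Blind signal separation: statistical principles. *Proceedings of the IEEE*, 86(10):2009–2025, 1998.

[4] A. Chen. Fast kernel density independent component analysis. In *Independent Component Analysis and Blind Signal Separation*, volume 3889 of *Lecture Notes in Computer Science*, pages 24–31. Springer, 2006.

[5] A. Chen and P. J. Bickel. Consistent independent component analysis and prewhitening. *IEEE Transactions on Signal Processing*, 53(10):3625–3632, 2005.

[6] A. Chen and P. J. Bickel. Efficient independent component analysis. *Annals of Statistics*, 34(6):2825–2855, 2006.

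[7] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36(3):287–314, 1994.

[8] L. Devroye and T. J. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Annals of Statistics*, 8(2):231–239, 1980.

[9] F. Laplante, C. Ambroise, and P. Humbert. Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832, 2026.

[10] H. P. McKean. Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. *Archive for Rational Mechanics and Analysis*, 21:343–367, 1966.

[11] J. S. Miller. Similarity-sensitive entropy under representation change and inference. arXiv:2601.03064, 2026.

[12] R. J. Samworth and M. Yuan. Independent component analysis via nonparametric maximum likelihood estimation. *Annals of Statistics*, 40(6):2973–3002, 2012.

[13] H. Shen, M. Kleinsteuber, and K. Hüper. Efficient geometric methods for kernel density estimation based independent component analysis. In *Proceedings of the 15th European Signal Processing Conference*, 2007.

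[14] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2(2):101–112, 1959.

[15] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[16] E. Wolsztynski, E. Thierry, and L. Pronzato. Minimum-entropy estimation in semi-parametric models. *Signal Processing*, 85(5):937–949, 2005.

[17] Y. Wu and S. Verdú. MMSE dimension. *IEEE Transactions on Information Theory*, 57(8):4857–4879, 2011.

[18] A. Yuan and J. G. De Gooijer. Semiparametric regression with kernel error model. *Scandinavian Journal of Statistics*, 34(4):841–869, 2007.
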